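# Infinite attention on every prompt: functional NNGP limits and a sharp threshold for the number of heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep multi-head attention networks with random weights approach a Gaussian process (GP) as the widths and the number of heads grow. This is known for finitely many inputs chosen before the weights. We prove that the convergence holds in the supremum norm over all prompts of all lengths, at any fixed depth and for arbitrary masks. We also determine how large the network must be, in terms of the Gaussian width $w$ of the token set. Once the dimensions are at least a constant multiple of $w^2$ and there are $e^{Cw}$ heads, the empirical kernel converges on all prompts at once, at the inverse square root rate. Exponentially many heads are necessary. For one attention layer with $H$ heads and logit scale $\beta$, uniform convergence of the kernel has a sharp threshold at $\log H=\beta w$, and the largest output stays exponentially above its GP value until a second threshold at $\log H=2\beta w$.

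## 1. Introduction

Randomly initialised neural networks (NNs) become Gaussian processes (GPs) as their layers widen (Neal, 1996; Matthews et al., 2018; Yang, 2019). Hron et al. (2020, Theorem 3) proved that this persists for attention under the usual $d^{-1/2}$ scaling if the number of heads also grows, and they identified the limiting (NNGP) kernel. Their theorem describes finitely many inputs fixed in advance. A sequence model, however, accepts prompts of every length, and a prompt can be tailored to the weights. We ask whether one finite network is close to the GP on all prompts at once, and how many heads this takes.

A single head shows the difficulty. If the tokens of a prompt have empirical distribution $\mu$, the head sends a query $q$ to

$$
\frac{\int e^{G(q,y)}\,Vy\;\mu(dy)}{\int e^{G(q,y)}\,\mu(dy)}, \tag{1}
$$

where $G$ is a random bilinear form and $V$ a random matrix (for this viewpoint see, e.g., Sander et al., 2022). The measure $\mu$ ranges over a set that is in general infinite dimensional. The functional limit theorems for fully connected networks (Hanin, 2023; Favaro et al., 2025; see also Wiederhold et al., 2026) therefore do not carry over. Moreover, the worst-case sensitivity of (1) is exponential in the largest logit (Castin et al., 2024). That logit depends on the complexity of the previous layer's outputs, so iterating worst-case bounds gives a tower of exponentials.

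Later work has extended the theorem of Hron et al. in other directions. Ayday et al. (2026) obtain infinite head limits for graph transformers. Sakai et al. (2025) find the non-Gaussian limit of one layer with finitely many heads, and Zhu & Li (2026) extend it to deep transformers. Agazzi et al. (2026) give Wasserstein rates for tensor programs, including attention with asymptotically deterministic logits. All of these limits concern a fixed finite collection of inputs. Length-independent generalisation bounds (Fu et al., 2023; Trauger & Tewari, 2024) concern inputs drawn from a data distribution. Hsu & Lai (2026) show that soft prompts adapted to the weights can steer a random transformer.

We prove three results. Theorem 1 upgrades the GP limit to the supremum norm over all prompts. Theorem 2 bounds the kernel error on all prompts at any fixed depth, and depends on the data only through the Gaussian width of the token set. Theorem 3 shows that the number of heads required by Theorem 2 is optimal up to the constant in the exponent, and finds the exact constants for one attention layer (Table 1). To our knowledge, these are the first such results even for a single softmax attention layer.

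**Table 1. Overview of the regimes** for $H=e^{(\theta+o(1))w}$ heads. The GP's largest output is $O(w)$.

| Heads | Attention layers | Largest kernel error | Largest output |
|---|---|---|---|
| $0<\theta<\beta$ | one | bounded away from $0$ | $e^{(\theta/2+o(1))w}$ |
| $\beta<\theta<2\beta$ | one | tends to $0$ | $e^{(\beta-\theta/2+o(1))w}$ |
| $\theta\ge2\beta$ | one | tends to $0$ | $e^{o(w)}$ |
| $\theta>C$ | any fixed number | $O(w/\sqrt d+w/\sqrt H+1/d^G)$ | $O(w)$ |

## 2. Definitions and notation

**Inputs:** The token set $T$ is a nonempty subset of the unit ball of $\mathbb R^{d^0}$. A prompt $x$ is a finite sequence of tokens, of any length. The index set $I$ consists of all pairs $u=(x,a)$ with $a$ a position in $x$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over $I$ or $I\times I$. The Gram kernel of a vector valued map $r$ on $I$ is $k_r(u,v)=\langle r(u),r(v)\rangle$.

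**Neural networks:** Put $r^0(x,a)=x_a$, and for $\ell=1,\dots,L+1$ let

$$
f^\ell(u)=\sigma W^\ell F^\ell(u)+\sigma_b b^\ell\in\mathbb R^{d^\ell},\qquad r^\ell(u)=\phi(f^\ell(u))/\sqrt{d^\ell}. \tag{2}
$$

Here $\sigma>0$, $\sigma_b\ge0$, and $\phi$ is Lipschitz and acts entrywise. These may vary with $\ell$. In a dense layer, $F^\ell=r^{\ell-1}$. We write $d=\min_{1\le\ell\le L}d^\ell$.

**Multi-head attention:** In an attention layer with input $r=r^{\ell-1}$,

$$
F^\ell(u)=\frac1{\sqrt{Hd^V}}\bigoplus_{h=1}^H V_h\sum_v p_h(u,v)\,r(v), \tag{3}
$$

where $p_h(u,\cdot)$ is the probability vector given by

$$
p_h(u,v)\propto m_u(v)\,e^{G_h(u,v)},\qquad G_h(u,v)=\frac{\beta}{\sqrt{d^G}}\langle Q_hr(u),K_hr(v)\rangle .
$$

The matrices $Q_h,K_h$ have $d^G$ rows, and $V_h$ has $d^V$ rows. The mask $m_u$ is a probability vector on the positions of the prompt of $u$. It may depend on the layer and the prompt, but not on the weights. Full attention corresponds to uniform $m_u$.

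**Weight distribution:** All entries of all $W,b,Q,K,V$ are independent $\mathcal N(0,1)$. After rescaling, this is the model of Hron et al. with $\beta=\sigma_Q\sigma_K$, $\sigma=\sigma_O\sigma_V$, and an optional bias.

**NNGP:** Given $F^\ell$, the channels $f_i^\ell$ are independent centred GPs. Their covariance is the *empirical kernel* $\hat\kappa^\ell=\sigma^2k_{F^\ell}+\sigma_b^2$. For a kernel $k$ on $I$, define

$$
\Phi(k)(u,u')=\mathbb E[\phi(f(u))\phi(f(u'))],\qquad
\mathcal A(k)(u,u')=\sum_{v,v'}k(v,v')\,\mathbb E[p(u,v)p(u',v')].
$$

Here $f\sim\mathcal{GP}(0,k)$, and $p$ is computed from centred Gaussian logits with

$$
\mathbb E[G(u,v)G(u',v')]=\beta^2k(u,u')\,k(v,v'). \tag{4}
$$

The NNGP kernels are defined recursively, starting from $\tilde\kappa^1=k_{r^0}$. A dense layer has $\kappa^\ell=\sigma^2\tilde\kappa^\ell+\sigma_b^2$, an attention layer has $\kappa^\ell=\sigma^2\mathcal A(\tilde\kappa^\ell)+\sigma_b^2$, and $\tilde\kappa^{\ell+1}=\Phi(\kappa^\ell)$.

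**Gaussian width:** For a bounded set $S$ and a standard Gaussian vector $g$, let $w(S)=\mathbb E\sup_{s\in S}\langle g,s\rangle$. A vocabulary of $N$ tokens has width at most $\sqrt{2\log N}$, with asymptotic equality for orthonormal tokens. The unit sphere has width $(1+o(1))\sqrt{d^0}$.

## 3. Gaussian process behaviour on all prompts

The proofs are in Appendix A. Their main step is that an attention layer with enough heads enlarges the Gaussian width of the set of all representations by only a constant factor.

### 3.1. Infinite width limit in the supremum norm

**Theorem 1 (Functional limit).** *Fix $T$ and the architecture. Let $d,d^G,H\to\infty$ at arbitrary relative rates, with $d^V\ge1$ arbitrary. Then for every $\ell\le L+1$, $\|\hat\kappa^\ell-\kappa^\ell\|_\infty\to0$ in probability, and:*

**(I)** *If layer $\ell$ is an attention layer, the logits of any finitely many heads converge jointly in distribution in $\ell^\infty(I\times I)$ to independent centred GPs. Their covariance is (4) with $k=\tilde\kappa^\ell$.*

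**(II)** *Any finitely many channels $f_i^\ell$ converge jointly in distribution in $\ell^\infty(I)$ to independent copies of a tight process $f^\ell_*\sim\mathcal{GP}(0,\kappa^\ell)$.*

Evaluating at finitely many inputs recovers both conclusions of Hron et al. for these networks. Theorem 1 also covers functionals that finite marginals do not control. For instance, the largest output over all prompts converges in law to the supremum of the GP, which is finite.

### 3.2. Finite width and finitely many heads

Call the network *regular* if for each $\ell\le L$, either $\phi'$ is Lipschitz or $\inf_u\kappa^\ell(u,u)\ge\lambda$ for a fixed $\lambda>0$. The first case covers GELU and tanh. The second covers every Lipschitz activation when $\sigma_b>0$.

**Theorem 2 (Uniform rate).** *For a regular network there is a constant $C$, depending only on $L$, $\lambda$, the activations and the scales $\sigma,\sigma_b,\beta$, with the following property. Let $w\ge\max\{1,w(T)\}$, and suppose*

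$$
d\ge Cw^2,\qquad d^G\ge Cw^2,\qquad d^V\ge w^2,\qquad H\ge e^{Cw}.
$$

*Then with probability at least $1-Ce^{-w}$, for all $\ell\le L+1$,*

$$
\|\hat\kappa^\ell-\kappa^\ell\|_\infty\le C\Big(\frac w{\sqrt d}+\frac w{\sqrt H}+\frac1{d^G}\Big),\qquad \|f_1^\ell\|_\infty\le Cw. \tag{5}
$$

*The limit satisfies $\mathbb E\|f_*^\ell\|_\infty\le Cw$.*

The failure probability can be lowered by choosing a larger $w$. The powers $d^{-1/2}$ and $H^{-1/2}$ are those of the central limit fluctuations of a single kernel entry. The supremum over all prompts thus costs at most a factor of order $w$ in the rate.

### 3.3. Limitations of the infinite head limit

Theorem 2 asks for polynomial dimensions but exponentially many heads. This asymmetry is unavoidable. Consider a dense layer with $\phi=\mathrm{id}$, followed by one layer of full attention with fixed $\beta>0$. Take $\sigma=1$ and $\sigma_b=0$ in both layers. Write $f$, $\hat\kappa$ and $\kappa$ for the first output channel and the two kernels of the attention layer.

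**Theorem 3 (Sharp thresholds).** *Fix $\Delta>0$. Consider a sequence of token sets $T$, each consisting of unit vectors and containing two tokens at distance at least $\Delta$. Suppose*

$$
w:=w(T)\to\infty,\qquad \frac{\min\{d,d^G,d^V\}}{w^2}\to\infty,\qquad\frac{\log H}{w}\to\theta\in[0,\infty).
$$

**(I)** *If $\theta>\beta$, then $\|\hat\kappa-\kappa\|_\infty\to0$ in probability. If $\theta<\beta$, then with probability tending to one there is a prompt of length $3H$ whose first position $u$ satisfies*

$$
\hat\kappa(u,u)-\kappa(u,u)\ge\Delta^2e^{-\beta^2}/10.
$$

**(II)** *In probability,*

$$
\frac{\log\|f\|_\infty}{w}\to\min\Big\{\frac\theta2,\ \Big(\beta-\frac\theta2\Big)_+\Big\}.
$$

For $N$ orthonormal tokens, the kernel threshold is $H=\exp((\beta+o(1))\sqrt{2\log N})$. For the unit sphere it is $H=\exp((\beta+o(1))\sqrt{d^0})$. Extra width cannot compensate for missing heads.

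The reason is that each head gives some token a logit of about $\beta w$. A prompt listing these tokens captures all heads at once, as long as $e^{\beta w}$ outweighs the length of the list. By (II), adding heads up to this point makes the largest output grow. For $0<\theta<2\beta$, the network and its GP are exponentially far apart in the supremum norm under every coupling.

## 4. Beyond the vanilla architecture

Causal masks, graph masks and additive positional biases are all choices of $m_u$. Positional codes from a bounded finite dimensional set can be appended to the tokens, which adds the width of that set to $w(T)$. The other usual components need a short additional argument (Appendix B).

**Proposition 4.** *Theorems 1 and 2 remain valid if a fixed number of representations $r$ are formed in the following ways from an earlier representation $r'$ with limiting Gram kernel $k$. The constants then also depend on these operations.*

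1. *RMS normalisation: $r=r'/\sqrt{|r'|^2+\eta}$ with $\eta>0$. The limiting kernel is $k(u,v)/\sqrt{(k(u,u)+\eta)(k(v,v)+\eta)}$.*
2. *Skip connection: $r^\ell=\alpha r'+f^\ell/\sqrt{d^\ell}$ with $\ell\le L$, where $r'$ is computed before layer $\ell$. The limiting kernel is $\alpha^2k+\kappa^\ell$.*
3. *Patch extraction: $r(u)=\bigoplus_{j=1}^Jr'(\pi_ju)$ for fixed maps $\pi_j\colon I\to I$. The limiting kernel is $\sum_jk(\pi_ju,\pi_jv)$. Followed by a dense layer, this is a convolution.*

## 5. Conclusion

The infinite head GP describes a deep attention network on all prompts simultaneously. The number of heads needed for this is exponential in the Gaussian width of the token set, and a single exponential suffices at every fixed depth.

Our results concern initialisation, softmax attention and Lipschitz activations, whereas the finite dimensional theorem of Hron et al. allows more general nonlinearities. We do not obtain a rate for the distributional convergence in Theorem 1, or the exact threshold constant for several attention layers.

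## References

- Agazzi, A., Mosig García, E., and Trevisan, D. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
- Ayday, N., Yang, L., and Ghoshdastidar, D. Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569, 2026.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- Castin, V., Ablin, P., and Peyré, G. How smooth is attention? *ICML*, 2024.
- Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- Dirksen, S. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.
- Favaro, S., Hanin, B., Marinucci, D., Nourdin, I., and Peccati, G. Quantitative CLTs in deep neural networks. *Probab. Theory Relat. Fields*, 2025.
- Fu, H., Guo, T., Bai, Y., and Mei, S. What can a single attention layer learn? A study through the random features lens. *NeurIPS*, 2023.
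- Giryes, R., Sapiro, G., and Bronstein, A. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Trans. Signal Process.*, 2016.
- Hanin, B. Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.*, 2023.
- Hron, J., Bahri, Y., Sohl-Dickstein, J., and Novak, R. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.
- Hsu, A. and Lai, R. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- Matthews, A., Rowland, M., Hron, J., Turner, R., and Ghahramani, Z. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.
- Mendelson, S. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*, 2016.
- Neal, R. *Bayesian Learning for Neural Networks*. Springer, 1996.
- Sakai, M., Karakida, R., and Imaizumi, M. Infinite-width limit of a single attention layer: analysis via tensor programs. *NeurIPS*, 2025.
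- Sander, M., Ablin, P., Blondel, M., and Peyré, G. Sinkformers: transformers with doubly stochastic attention. *AISTATS*, 2022.
- Trauger, J. and Tewari, A. Sequence length independent norm-based generalization bounds for transformers. *AISTATS*, 2024.
- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wiederhold, L., Ayday, N., and Ghoshdastidar, D. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166, 2026.
- Yang, G. Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.
- Yurinskii, V. Exponential inequalities for sums of random vectors. *J. Multivariate Anal.*, 1976.
- Zhu, T. and Li, J. Infinite-width limit of transformers via tensor programs. arXiv:2612.43392, 2026.

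## A. Proofs

**Measurability:** Softmax is Lipschitz from $\ell^\infty$ to $\ell^1$, uniformly in the length and the mask. Hence every field below is a continuous function of the weights in the supremum norm. Suprema and widths are therefore measurable, and so are the covering numbers below, which are lower semicontinuous.

**Notation:** The constant $C$ may change from line to line. The radius of $S$ is $\sup_{s\in S}|s|$. A process $Y$ on a Euclidean set $S$ is *$K$-subgaussian* if $\|Y(s)-Y(s')\|_{\psi_2}\le K|s-s'|$ for all $s,s'$. Its oscillation is $\operatorname{osc}Y=\sup_{s,s'}|Y(s)-Y(s')|$. The published results we use are stated in Lemma 13.

**Proof technique:** We follow the set $r^\ell(I)$ through the layers. Giryes et al. (2016) used Gaussian width to study random dense layers, and the combination of convex hulls with contraction is classical (Bartlett & Mendelson, 2002). Two further steps avoid exponential losses. Centring the keys makes the denominator in (1) at least one. A self-normalised estimate then replaces the largest exponentiated logit by an average over heads.

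Theorem 2 needs only the width of $r^\ell(I)$. Theorem 1 needs a local version.

**Definition 5 (Tameness).** Let $\nu(S,\varepsilon)$ be the least number of sets of Gaussian width at most $\varepsilon$ that cover $S$. A sequence of random sets $S_n$ is *tame* if their radii are bounded in probability and, for each $\varepsilon>0$, so is $\nu(S_n,\varepsilon)$.

By Lemma 13(a), tameness passes to subsets and Cartesian products. It also passes to uniformly Lipschitz images whose radii are bounded in probability. By Lemma 15(c), it passes to convex hulls and implies that $w(S_n)$ is bounded in probability.

### A.1. NNGP convergence proof

The induction rests on three lemmas. In the first two, the layer's input is deterministic, except in the tameness claims, where it is random and independent of the layer's weights.

**Lemma 6 (Attention step).** *Let $r(I)$ have radius at most $R$, let $w\ge\max\{1,w(r(I))\}$, and suppose $w^2\le Ad^V$. Define $F$ by (3). There is $C=C(R,\beta,A)$ such that, if $d^G\ge Cw^2$ and $H\ge e^{Cw}$, then with probability at least $1-3e^{-w}$,*

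$$
w(F(I))\le Cw,\qquad\|k_F-\mathbb Ek_F\|_\infty\le Cw/\sqrt H .
$$

*If $r_n(I)$ is tame and $d^G,H\to\infty$, then $F_n(I)$ is tame, for any $d^V\ge1$.*

**Lemma 7 (Projection step).** *Let $F(I)$ have radius at most $R$, let $w\ge\max\{1,w(F(I))\}$, and define $r$ by (2) with $d\ge w^2$ channels. There is $C=C(R,\phi,\sigma,\sigma_b)$ such that, with probability at least $1-3e^{-w}$,*

$$
w(r(I))\le Cw,\qquad\|k_r-\Phi(\sigma^2k_F+\sigma_b^2)\|_\infty\le Cw/\sqrt d .
$$

*If $F_n(I)$ is tame and $d\to\infty$, then $r_n(I)$ is tame.*

**Lemma 8 (Stability).** *Let $k,k'$ be positive semidefinite kernels bounded by $R^2$. The following hold with constants depending only on $R,\beta,\phi,\lambda$.*

*(a) If the input of (3) has Gram kernel $k$, then $\|\mathbb Ek_F-\mathcal A(k')\|_\infty\le C(\|k-k'\|_\infty+1/d^G)$.*

*(b) $\|\Phi(k)-\Phi(k')\|_\infty\le C\|k-k'\|_\infty^{1/2}$. The exponent improves to $1$ if $\phi'$ is Lipschitz or $\inf_uk'(u,u)\ge\lambda$.*

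*Proof of Theorem 2.* Let $\delta$ be the expression in parentheses in (5). We show by induction that, outside an event of probability $Ce^{-w}$, the set $r^{\ell-1}(I)$ has radius at most $C$ and width at most $Cw$, and

$$
\|k_{r^{\ell-1}}-\tilde\kappa^\ell\|_\infty\le C\delta .
$$

This is clear for $\ell=1$. For the induction step, condition on the first $\ell-1$ layers. In an attention layer, apply Lemma 6 with $Cw$ in place of $w$, and then Lemma 8(a). They give

$$
w(F^\ell(I))\le Cw,\qquad \|\hat\kappa^\ell-\kappa^\ell\|_\infty\le C\delta .
$$

In a dense layer these bounds are immediate. Lemmas 7 and 8(b) then give the width and kernel bounds for $r^\ell$. Each radius bound follows from the corresponding kernel bound, since $\delta$ and the limiting kernels are bounded by constants.

Gaussian concentration, conditionally on $F^\ell$, gives $\|f^\ell_1\|_\infty\le Cw$.

For the last claim, increase $w$ by a constant so that the events above have positive probability, and let all dimensions and $H$ tend to infinity. We obtain covariances converging to $\kappa^\ell$ whose GPs have expected supremum norm at most $Cw$. The bound passes to every finite marginal of $f^\ell_*$, and then to its supremum by monotone convergence. ∎

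*Proof of Theorem 1.* The fixed bounded set $T$ is tame. Suppose that $r^{\ell-1}(I)$ is tame and that its Gram kernel converges uniformly to $\tilde\kappa^\ell$ in probability. With probability arbitrarily close to one, its radius and width are below fixed numbers $R$ and $w$, where $w$ can be taken as large as we like. Lemma 6 with $A=w^2$ and Lemma 8(a) show that $F^\ell(I)$ is tame and that $\|\hat\kappa^\ell-\kappa^\ell\|_\infty\to0$ in probability. In a dense layer this is immediate. Lemmas 7 and 8(b) complete the induction in the same way.

For (II), the channels are conditionally independent GPs with covariance $\hat\kappa^\ell$. Their joint finite marginals converge, by bounded convergence of the conditional characteristic functions. It remains to check the other conditions of Lemma 13(f) for one channel. Put

$$
\rho(u,v)^2=\kappa^\ell(u,u)+\kappa^\ell(v,v)-2\kappa^\ell(u,v),\qquad\hat\rho(u,v)=\sigma|F^\ell(u)-F^\ell(v)|.
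$$

Then $\|\hat\rho-\rho\|_\infty\to0$ in probability. Each $\hat\rho$ is totally bounded, so $\rho$ is too.

Given $\varepsilon,\eta>0$, choose $N$ such that $\nu(\sigma F^\ell(I),\varepsilon)\le N$ with probability at least $1-\eta$ for all large networks. Let $\delta=\varepsilon/\sqrt{\log2N}$. On this event, and when $\|\hat\rho-\rho\|_\infty\le\delta/2$, Lemma 15(b) gives

$$
\mathbb E\Big[\sup_{\rho(u,v)\le\delta/2}|f^\ell_1(u)-f^\ell_1(v)|\ \Big|\ F^\ell\Big]\le C\varepsilon .
$$

Markov's inequality yields asymptotic equicontinuity, which proves (II).

For (I), condition on the earlier layers and on the $Q_h$, and write $r=r^{\ell-1}$. The heads are then independent GPs with covariances

$$
\beta^2\,\frac{\langle Q_hr(u),Q_hr(u')\rangle}{d^G}\,k_r(v,v'),
$$

which converge in probability to (4). By Lemma 9, given $r$, each logit field is $C$-subgaussian on the tame set $r(I)\times r(I)$ after division by a variable that is bounded in probability. The equicontinuity argument above therefore applies, with the product pseudometric induced by $\tilde\kappa^\ell$. ∎

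*Proof of Lemma 7.* Put $S=F(I)$. The set $r(I)$ is a $C$-Lipschitz image of $WS/\sqrt d$, so Lemma 13(a,b) bounds its width. The coordinates of $s\mapsto\phi(\sigma Ws+\sigma_bb)$ are i.i.d. $C$-subgaussian processes with bounded $\psi_2$ norms. Lemma 13(d) thus gives the kernel bound, which also bounds the radius.

For tameness, let $g$ be an independent standard Gaussian vector. Then $W^\top g/|g|$ is standard Gaussian, so Lemma 15(d) applies to $U(s)=Ws/\sqrt d$ with $\Lambda=C|g|/\sqrt d$. ∎

*Proof of Lemma 8.* (a) We use Gaussian interpolation with dimension-free bounds on softmax derivatives, as in Chatterjee (2005). Fix $u,u'$, treat their two rows of logits as separate variables $z,z'$, and let

$$
\Psi(z,z')=\sum_{v,v'}k(v,v')\,p_v(z)\,p'_{v'}(z').
$$

Within a row, $\partial_ip_v=p_v(\delta_{iv}-p_i)$. If a product of $j$ attention weights is differentiated in every direction, the resulting terms are again signed products of weights. Their absolute values sum to at most $2j$ times the original product. Hence the absolute values of all second partial derivatives of $\Psi$ sum to at most $C$, and likewise for the fourth derivatives.

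Let $\Gamma(\Sigma)$ be the mean of $\Psi$ under $\mathcal N(0,\Sigma)$. Along a segment $\Sigma+tE$ of covariance matrices, its first two derivatives are

$$
\tfrac12\sum E_{ij}\,\mathbb E\,\partial_{ij}\Psi\qquad\text{and}\qquad\tfrac14\sum E_{ij}E_{i'j'}\,\mathbb E\,\partial_{iji'j'}\Psi .
$$

They are bounded by $C\max|E_{ij}|$ and $C\max|E_{ij}|^2$, respectively.

Let $\Sigma$ be the covariance (4). Given $Q_1$, the actual logits of the first head are Gaussian. Their covariance $\hat\Sigma$ is obtained by replacing the query factor $k(a,a')$, for $a,a'\in\{u,u'\}$, with $\langle Q_1r(a),Q_1r(a')\rangle/d^G$. At most three distinct random numbers are involved, so

$$
\mathbb E\hat\Sigma=\Sigma,\qquad \mathbb E\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|^2\le C/d^G .
$$

Since $\mathbb Ek_F(u,u')=\mathbb E\Gamma(\hat\Sigma)$, Taylor's theorem gives $\|\mathbb Ek_F-\mathcal A(k)\|_\infty\le C/d^G$. Finally, replacing $k$ by $k'$ changes $\Psi$ and the entries of $\Sigma$ by at most $C\|k-k'\|_\infty$.

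(b) Couple two bivariate Gaussians through the square roots of their covariances. The first claim follows from $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$. If $\phi'$ is Lipschitz, the second derivatives of $\phi(z)\phi(z')$ have bounded expectations, and interpolation (after mollifying $\phi$) gives exponent $1$.

In the remaining case we may assume $\|k-k'\|_\infty\le\lambda/2$. The two standard deviations $a,a'$ and the correlation are then Lipschitz functions of the covariance. For standard Gaussians $X,X'$, the expectation $\mathbb E\phi(aX)\phi(a'X')$ is Lipschitz in $a,a'$. Its derivative in the correlation is $aa'\,\mathbb E\phi'(aX)\phi'(a'X')$, which is bounded. ∎

### A.2. Proof of the attention step

Here $S=r(I)$, the parameters $R,w,A$ are as in Lemma 6, and $d^G\ge w^2$. Constants depend only on $R,\beta,A$. Let

$$
D=\operatorname{conv}(S\cup\{0\})-\operatorname{conv}(S\cup\{0\}),\qquad\Theta=D^3 .
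$$

Both sets have radius at most $C$ and width at most $Cw$, and $D$ is symmetric. We write $s=(q,z,y)$ for points of $\Theta$, and $G_h(q,z)=\beta\langle Q_hq,K_hz\rangle/\sqrt{d^G}$. Put

$$
a_h=1+\sup_{y\in D}\frac{|V_hy|}{\sqrt{d^V}},\qquad a_h'=1+\sup_{q\in D}\frac{|Q_hq|}{\sqrt{d^G}}+\sup_{z\in D}\frac{|K_hz|}{\sqrt{d^G}} .
$$

By Lemma 13(b), both variables have $\psi_2$ norm at most $C$.

**Lemma 9 (Logits).** *The process $G_h/a'_h$ is $C$-subgaussian on $D^2$. For $t\ge0$, with probability at least $1-4e^{-t^2}$,*

$$
\sup_{D^2}|G_h|\le C\big(w+t+t^2/\sqrt{d^G}\big).
$$

*If $d^G\ge C$, then $\mathbb E\exp(128\sup|G_h|)\le e^{Cw}$ and $\sup_{q,z}\mathbb Ee^{16G_h(q,z)}\le C$.*

*Proof.* Write $G_h(q,z)-G_h(q',z')=G_h(q-q',z)+G_h(q',z-z')$. Given $K_h$, the first term is centred Gaussian with standard deviation $\beta|q-q'|\,|K_hz|/\sqrt{d^G}$. The second is treated by conditioning on $Q_h$. Thus

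$$
|G_h(q,z)-G_h(q',z')|\le\beta a_h'\big(|q-q'|\,|\xi_h^1|+|z-z'|\,|\xi_h^2|\big), \tag{6}
$$

where each of $\xi^1,\xi^2$ is a standard Gaussian vector in $\mathbb R^H$, depending on the two points. This proves the first claim.

Since $G_h(0,0)=0$, Lemma 13(b,c) gives $\sup|G_h|/a_h'\le C(w+t)$ and $a_h'\le C(1+t/\sqrt{d^G})$ with the stated probability. Multiply these bounds and use $w\le\sqrt{d^G}$. Integrating the tail gives the first moment bound. The second follows from

$$
\mathbb Ee^{cG_h(q,z)}=\big(1-c^2\beta^2|q|^2|z|^2/d^G\big)^{-d^G/2}.\qquad∎
$$

We work with a slight generalisation of attention, which also serves in the proof of Theorem 3. Fix a $1$-Lipschitz function $\tau\colon\mathbb R\to\mathbb R$. A *context* is a pair $c=(q,\mu)$, where $q\in D$ and $\mu$ is a finitely supported probability measure on $D^2$, such that for all values of the weights

$$
Z_h(c):=\int e^{\tau(G_h(q,z))}\mu(dz,dy)\ge1 .
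$$

Define

$$
N_h(c)=\int e^{\tau(G_h(q,z))}\frac{V_hy}{\sqrt{d^V}}\,\mu(dz,dy),\qquad F_h=\frac{N_h}{Z_h},\qquad F=\frac1{\sqrt H}\bigoplus_hF_h .
$$

To recover (3), take $\tau=\mathrm{id}$ and $q=r(u)$. Let $y=r(v)$ with $v\sim m_u$, and let $\mu$ be the law of $(y-\mathbb Ey,\,y)$. Centring shifts a whole row of logits by a constant, so the softmax is unchanged. Jensen's inequality gives $Z_h\ge1$.

We compare $F$ with a map that involves no measures:

$$
U(s)=\frac1{\sqrt H}\bigoplus_ha_he^{\tau(G_h(q,z))}\Big(\frac{V_hy}{\sqrt{d^V}},\ a_h\Big),\qquad s\in\Theta .
$$

Let $g=\bigoplus_h(g_h,g_h')$ be an independent standard Gaussian vector in the same space. Put $\chi_h=|g_h|/\sqrt{d^V}$ and $\omega_h=V_h^\top g_h/|g_h|$. The $\omega_h$ are i.i.d. standard Gaussian vectors, independent of $g$ and of the logits. Finally, let

$$
B_h=a_h+a_h'+\chi_h+|g_h'|,\qquad E_h(s)=1+e^{\tau(G_h(q,z))}+|\langle\omega_h,y\rangle|,
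$$

$$
\Lambda^4=\frac1H\sum_hB_h^{32}+\sup_{s\in\Theta}\frac1H\sum_hE_h(s)^{16}.
$$

**Lemma 10 (Reduction).** *With suprema taken over all contexts:*

*(a) The range of $F$ is a $\sqrt2$-Lipschitz image of a subset of $\operatorname{conv}U(\Theta)$.*

*(b) $\mathbb E\sup|k_F-\mathbb Ek_F|\le C\big(1+\mathbb E\,w(U(\Theta))\big)/\sqrt H$.*

*(c) The process $Y(s)=\langle g,U(s)\rangle/\Lambda$ is $C$-subgaussian on $\Theta$. Consequently, $\mathbb E\,w(U(\Theta))\le Cw\|\Lambda\|_{L^2}$.*

*Proof.* Let $\bar U(c)=\int U(q,z,y)\,\mu(dz,dy)$, which lies in $\operatorname{conv}U(\Theta)$. We have $|F_h|\le a_h$ and

$$
F_h(c)-F_h(c')=\frac{N_h(c)-N_h(c')-F_h(c')\,(Z_h(c)-Z_h(c'))}{Z_h(c)} .
$$

Since $Z_h\ge1$, it follows that

$$
\frac1H\sum_ha_h^2|F_h(c)-F_h(c')|^2\le2|\bar U(c)-\bar U(c')|^2. \tag{7}
$$

As $a_h\ge1$, this proves (a).

For (b), symmetrisation bounds the left side by $C\,\mathbb E\sup_{c,c'}|H^{-1}\sum_h\gamma_h\langle F_h(c),F_h(c')\rangle|$, with independent standard Gaussians $\gamma_h$. Condition on the weights. By (7) and $|F_h|\le a_h$, the increments of this Gaussian process have standard deviation at most $CH^{-1/2}$ times the distance between the corresponding pairs $(\bar U(c),\bar U(c'))$. Its variance at one point is at most $H^{-2}\sum_ha_h^4$. Lemma 13(a) now gives (b).

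For (c), write $\langle g,U(s)\rangle=H^{-1/2}\sum_hX_h(s)$, where

$$
X_h(s)=a_he^{\tau(G_h(q,z))}\big(\chi_h\langle\omega_h,y\rangle+a_hg_h'\big).
$$

Fix $s,s'$, and write $\langle\omega_h,y-y'\rangle=|y-y'|\,\xi_h^3$ with $\xi^3$ standard Gaussian. From (6) and $|e^a-e^b|\le(e^a+e^b)|a-b|$,

$$
|X_h(s)-X_h(s')|\le|s-s'|\,L_h\sum_{i=1}^3|\xi_h^i|,\qquad L_h=CB_h^4\big(E_h(s)+E_h(s')\big)^2 .
$$

By the arithmetic–geometric mean inequality, $H^{-1}\sum_hL_h^4\le C\Lambda^4$.

Multiply each block $(g_h,g_h')$ by an independent random sign $\epsilon_h$. This preserves the joint law of $g$ and the weights, leaves $\Lambda$ unchanged, and turns $X_h$ into $\epsilon_hX_h$. Lemma 14 therefore shows that $Y$ is $C$-subgaussian. Writing $\mathbb E_g$ for expectation over $g$ alone, we have

$$
w(U(\Theta))\le\mathbb E_g[\Lambda\operatorname{osc}Y]\le(\mathbb E_g\Lambda^2)^{1/2}\big(\mathbb E_g(\operatorname{osc}Y)^2\big)^{1/2}. \tag{8}
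$$

Take expectations and apply Lemma 13(c). ∎

**Lemma 11 (Averaging over heads).** *If $\tau=\mathrm{id}$ and $d^G\ge C$, then $\mathbb E(\Lambda^4-C)_+\le e^{Cw}/\sqrt H$.*

*Proof.* The average $H^{-1}\sum_hB_h^{32}$ has bounded mean, and variance at most $C/H$.

For the other term, $E_h(s)^{16}\le C(1+\Pi_h(s))$ with

$$
\Pi_h(s)=e^{16G_h(q,z)}+\langle\omega_h,y\rangle^{16}.
$$

We have $\Pi_h(0)=1$, and $\sup_s\mathbb E\Pi_h(s)\le C$ by Lemma 9. By (6), $|\Pi_h(s)-\Pi_h(s')|\le|s-s'|\,L_h'\sum_{i\le3}|\xi^i_h|$, where

$$
L_h'=Ca_h'\Big(e^{16\sup|G_h|}+\sup_{y\in D}|\langle\omega_h,y\rangle|^{15}\Big).
$$

Lemma 9, Gaussian concentration and the Cauchy–Schwarz inequality give $\mathbb E(L_h')^4\le e^{Cw}$.

Let $\Lambda'=(H^{-1}\sum_h(L_h')^4)^{1/4}$. By Lemma 14, the process $(\sqrt H\Lambda')^{-1}\sum_h\epsilon_h(\Pi_h(s)-1)$ is $C$-subgaussian, and it vanishes at $s=0$. Symmetrisation and Lemma 13(c) yield

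$$
\mathbb E\sup_s\Big|\frac1H\sum_h\Pi_h(s)-\mathbb E\Pi_1(s)\Big|\le\frac{Cw\|\Lambda'\|_{L^2}}{\sqrt H}\le\frac{e^{Cw}}{\sqrt H}.\qquad∎
$$

*Proof of Lemma 6.* Choose the constant in $H\ge e^{Cw}$ so that the bound in Lemma 11 is at most $e^{-w}$. Then $\mathbb E\Lambda^4\le C$. By Markov's inequality, $\mathbb E_g\Lambda^4\le C+1$ with probability at least $1-e^{-w}$.

Lemma 13(c) gives $\|\operatorname{osc}Y\|_{L^{2w}}\le Cw$. By Jensen's and Markov's inequalities, the last factor in (8) is at most $eCw$ with probability at least $1-e^{-2w}$. With Lemma 10(a), this bounds $w(F(I))$.

Lemma 10(b,c) gives $\mathbb E\|k_F-\mathbb Ek_F\|_\infty\le Cw/\sqrt H$. The kernel of head $h$ is bounded by $a_h^2$, whose $\psi_1$ norm is at most $C$. Lemma 13(e) with $t=w$ gives the kernel bound with probability at least $1-e^{-w^2}$.

If $r_n(I)$ is tame, so is $\Theta_n$. Restrict to an event of probability close to one on which $r_n(I)$ has radius and width below fixed $R$ and $w$, and take $A=w^2$. For large $n$, Lemma 11 bounds $\mathbb E\Lambda^4$ conditionally on $r_n$. Lemmas 10(c) and 15(d), together with $|U(s)|^2\le C\Lambda^4$, show that $U(\Theta_n)$ is tame. Its convex hull is then tame. By Lemma 10(a) and $|F|^2\le H^{-1}\sum_ha_h^2$, so is $F_n(I)$. ∎

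### A.3. Proof of the sharp thresholds

We prove Theorem 3. "With high probability" means with probability tending to one.

Write $r(t)=W^1t/\sqrt d$ and $S=r(T)$. By Lemma 13(b,d), with high probability $r$ preserves all inner products up to $o(1)$, and $w(S)=(1+o(1))w$. Condition on such a $W^1$ from now on. Lemma 8(a) gives

$$
\|\mathbb E\hat\kappa-\kappa\|_\infty\to0. \tag{9}
$$

The results of Appendix A.2 apply to $S$ with $2w$ in place of $w$.

Let $\bigoplus_hg_h$ be the first row of $W^2$, and define $\chi_h,\omega_h$ from it as before. With $\Psi_h(u)=\sum_vp_h(u,v)r^1(v)$, we have

$$
f(u)=\frac1{\sqrt H}\sum_h\chi_h\langle\omega_h,\Psi_h(u)\rangle .
$$

Since $\log H=O(w)$, Lemma 13(b,d) and a union bound show that with high probability, uniformly in $h\le H$ and $y\in S$,

$$
\frac{|Q_hy|}{\sqrt{d^G}},\ \frac{|V_hy|}{\sqrt{d^V}},\ \chi_h\ =\ 1+o(1),\qquad|\langle\omega_h,y\rangle|\le Cw. \tag{10}
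$$

#### A.3.1. Lower bounds

Fix tokens $t_1,t_2$ at distance at least $\Delta$. Every prompt below starts with $t_1$ and is read at its first position, so the query is $q=r(t_1)$.

The vectors $\zeta_h=K_h^\top Q_hq/|Q_hq|$ are i.i.d. standard Gaussian, and $G_h(q,y)=(\beta+o(1))\langle\zeta_h,y\rangle$. Choose $y_h\in S$ as a measurable function of $\zeta_h$ that comes within $1$ of maximising $\langle\zeta_h,\cdot\rangle$. For $h'\ne h$, the point $y_{h'}$ is independent of $\zeta_h$. Apply Gaussian concentration at level $w^{3/4}$ and take a union bound over $O(H^2)$ events. With high probability, uniformly in $h$,

$$
G_h(q,y_h)\ge(\beta-o(1))w,\qquad |G_h(q,y)|=o(w)\ \text{ for }y\in\{r(t_1),r(t_2)\}\cup\{y_{h'}:h'\ne h\}. \tag{11}
$$

**Kernel.** Let $\theta<\beta$. Form a prompt $x$ from $H$ copies of $t_1$, $H$ copies of $t_2$, and one token representing each $y_h$. By (11), head $h$ gives $y_h$ weight at least $1-3He^{-(\beta-o(1))w}=1-o(1)$. Hence $\hat\kappa(u,u)=1+o(1)$ by (10).

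In the limiting kernel, the logits $G_i$ have law $\mathcal N(0,\beta^2)$ whatever the prompt. Put $Z=(3H)^{-1}\sum_ie^{G_i}$. Two applications of Jensen's inequality give

$$
(3H)^2\,\mathbb E[p_ip_j]\ge\exp(-2\,\mathbb E\log Z)\ge(\mathbb EZ)^{-2}=e^{-\beta^2}.
$$

Since the tokens are unit vectors,

$$
1-\kappa(u,u)=\frac12\sum_{i,j}|x_i-x_j|^2\,\mathbb E[p_ip_j]\ge\frac{\Delta^2e^{-\beta^2}}9 .
$$

This proves the second half of (I).

**Output.** Fix $0<\varepsilon<\beta/2$, and let $H_0=\min\{H,\lfloor e^{(\beta-2\varepsilon)w}\rfloor\}$. By the triangle inequality, there are $t_*\in\{t_1,t_2\}$ and a set $J_0$ of between $H_0/2$ and $H_0$ heads such that $|y_h-r(t_*)|\ge\Delta/3$ for all $h\in J_0$.

For $J\subset J_0$, let $u_J$ be the first position of the prompt consisting of $t_1$, then $\lceil e^{(\beta-\varepsilon)w}\rceil$ copies of $t_*$, then one token representing $y_h$ for each $h\in J$. By (11), uniformly in $J$ and $h$,

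$$
\Psi_h(u_J)=\begin{cases}y_h+o(1),&h\in J,\\ r(t_*)+o(1),&h\notin J.\end{cases}
$$

Given all $Q_h,K_h,\chi_h$, the process $J\mapsto f(u_J)$ is centred Gaussian with variance at most $2$. Its increments have variance at least $\Delta^2|J\triangle J'|/(16H)$. Compare it with $\Delta(16H)^{-1/2}\sum_{h\in J}\gamma_h$, for independent standard Gaussians $\gamma_h$. Lemma 13(a,b) gives

$$
\|f\|_\infty\ge\frac{\Delta H_0}{C\sqrt H}-O_P(1).
$$

For $0<\theta<2\beta$, letting $\varepsilon\downarrow0$ gives the lower bound in (II). For the other values of $\theta$ the claimed exponent is zero. A one-token prompt then suffices, because its output is asymptotically $\mathcal N(0,1)$.

#### A.3.2. Upper bounds

**Lemma 12 (Few exceptional heads).** *For each $\varepsilon>0$ there is $k=k(\varepsilon,\beta)$ such that, with high probability:*

*(a) For every $q,y\in S$, fewer than $k$ heads have $|G_h(q,y)|>\varepsilon w$.*

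*(b) For every $q\in S$, fewer than $k$ heads have $\sup_{y\in S}G_h(q,y)>(\beta+\varepsilon)w$.*

*Proof.* (a) Fix a set $J$ of $k$ heads and a choice of signs. The field $k^{-1/2}\sum_{h\in J}\pm G_h$ is distributed as the logit field of a single head of dimension $kd^G$. By Lemma 9 with $t=w$, its supremum is at most $Cw$ with probability at least $1-4e^{-w^2}$, where $C$ does not depend on $k$. There are at most $(2H)^k=e^{O(w)}$ choices. So with high probability, $\sum_{h\in J}|G_h(q,y)|\le C\sqrt k\,w$ for all $J,q,y$. Take $k>(C/\varepsilon)^2$.

(b) Fix $J$ and $\eta>0$, and write $\bar q_h=Q_hq/\sqrt{d^G}$. Condition on query matrices satisfying (10), and let $\varrho=1+o(1)$ bound all $|\bar q_h|$ and $|y|$. Consider the Gaussian process

$$
\sum_{h\in J}\langle\bar q_h,K_hy_h\rangle,\qquad(q,(y_h)_{h\in J})\in S^{k+1}.
$$

Its variance is at most $k\varrho^4$, and its increments have variance at most

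$$
\varrho^2\sum_{h\in J}\big[(1+\eta)|y_h-y_h'|^2+(1+\eta^{-1})|\bar q_h-\bar q_h'|^2\big].
$$

By Lemma 13(b), the set $\{\bigoplus_{h\in J}\bar q_h:q\in S\}$ has width at most $3\sqrt k\,w$, outside a set of query matrices of probability $e^{-w^2/2}$. By Lemma 13(a,b), outside a further event of that probability, the supremum of the process is at most

$$
\varrho\sqrt{1+\eta}\;k\,w(S)+C_\eta\sqrt k\,w .
$$

Choose $\eta$ small and then $k$ large, so that $\beta$ times this bound is eventually below $k(\beta+\varepsilon)w$. A union bound over $J$ finishes the proof. ∎

Fix $\varepsilon>0$. Let $p^\circ$, $f^\circ$ and $\hat\kappa^\circ$ be computed with the logits clipped to $[-\varepsilon w,\varepsilon w]$. This is an instance of Appendix A.2. Take $\tau$ to be the clipping function plus $\varepsilon w$, and take $\mu$ to be the law of $(y,y)$. Since $0\le\tau\le2\varepsilon w$, we have $Z_h\ge1$ and $\mathbb E\Lambda^4\le C(e^{32\varepsilon w}+w^{16})$. Lemma 10 gives

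$$
\mathbb E\|f^\circ\|_\infty+\sqrt H\,\mathbb E\|\hat\kappa^\circ-\mathbb E\hat\kappa^\circ\|_\infty\le Cw^5e^{8\varepsilon w}. \tag{12}
$$

It remains to remove the clipping. For nonzero nonnegative vectors $a,b$,

$$
\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|b\|_1 .
$$

The clipped normaliser, without the shift, is at least $e^{-\varepsilon w}$. Therefore, if head $h$ is not exceptional for the query of $u$ in Lemma 12(b),

$$
\|p_h(u,\cdot)-p_h^\circ(u,\cdot)\|_1\le2e^{(\beta+2\varepsilon)w}\sum_vm_u(v)\,\mathbf 1\{|G_h(u,v)|>\varepsilon w\}.
$$

Sum over these heads using Lemma 12(a), and bound the distance by $2$ for each exceptional head. With high probability,

$$
\sup_u\sum_h\|p_h(u,\cdot)-p^\circ_h(u,\cdot)\|_1\le\Xi:=4ke^{(\beta+2\varepsilon)w}. \tag{13}
$$

With (10), this gives

$$
\|\hat\kappa-\hat\kappa^\circ\|_\infty\le C\Xi/H,\qquad\|f-f^\circ\|_\infty\le Cw\,\Xi/\sqrt H. \tag{14}
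$$

The heads are identically distributed and each distance in (13) is at most $2$. Hence $\sup_u\mathbb E\|p_1(u,\cdot)-p_1^\circ(u,\cdot)\|_1\le\Xi/H+o(1)$. Integrating out the value matrices gives

$$
\|\mathbb E\hat\kappa-\mathbb E\hat\kappa^\circ\|_\infty\le C\Xi/H+o(1). \tag{15}
$$

If $\theta>\beta$, choose $\varepsilon$ with $2\varepsilon<\theta-\beta$ and $16\varepsilon<\theta$. Then (9), (12), (14) and (15) prove the first half of (I).

For any $\theta$, (12) and (14) show that with high probability

$$
\frac{\log\|f\|_\infty}w\le\max\Big\{8\varepsilon,\ \beta+2\varepsilon-\frac\theta2\Big\}+o(1).
$$

Also, (10) gives $\|f\|_\infty\le Cw\sqrt H$. Letting $\varepsilon\downarrow0$ proves the upper bound in (II), and completes the proof of Theorem 3. ∎

### A.4. Auxiliary results

In this subsection $S$ is a Euclidean set of radius at most $R$, and $C$ is an absolute constant.

**Lemma 13 (Known results).** Parts (a)–(c) are standard; see Vershynin (2018, Chapters 5, 7 and 8).

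*(a) (Sudakov–Fernique, Sudakov.) If centred Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, a $K$-Lipschitz map multiplies width by at most $K$. Width is invariant under translations and convex hulls, and additive over Cartesian products. The set $S$ can be split into at most $\exp(Cw(S)^2/\delta^2)$ pieces of diameter at most $\delta$.*

*(b) (Gaussian concentration, Chevet.) A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Kt$ with probability at most $e^{-t^2/2}$. The same holds with the median in place of the mean. If $W$ is a standard Gaussian matrix with $k$ rows, then $\sup_S|Ws|$ and $w(WS/\sqrt k)$ are $R$-Lipschitz in $W$. The first has mean at most $R\sqrt k+w(S)$. The second has mean $c_kw(S)$, where $c_k\le1$ and $c_k\to1$.*

*(c) (Talagrand's comparison inequality.) If $Y$ is $1$-subgaussian on $S$, then $\operatorname{osc}Y\le C(w(S)+t\operatorname{diam}S)$ with probability at least $1-2e^{-t^2}$.*

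*(d) (Dirksen, 2015, Theorem 5.5, with the majorising measure theorem and polarisation.) Let $Y_1,\dots,Y_k$ be i.i.d. $1$-subgaussian processes on $S$ with $\|Y_i(s)\|_{\psi_2}\le1$. If $w\ge\max\{1,w(S)\}$ and $k\ge w^2$, then with probability at least $1-2e^{-w^2}$,*

$$
\sup_{s,s'}\Big|\frac1k\sum_iY_i(s)Y_i(s')-\mathbb EY_1(s)Y_1(s')\Big|\le\frac{Cw}{\sqrt k}.
$$

*(e) (Symmetrisation; Yurinskii, 1976.) Let $X_1,\dots,X_H$ be i.i.d. integrable random elements of a normed space, and put $M=\|\sum_h(X_h-\mathbb EX_h)\|$. With independent signs $\epsilon_h$ and standard Gaussians $\gamma_h$,*

$$
\mathbb EM\le2\,\mathbb E\Big\|\sum_h\epsilon_hX_h\Big\|\le C\,\mathbb E\Big\|\sum_h\gamma_hX_h\Big\|.
$$

*If $\|X_1\|$ has $\psi_1$ norm at most $1$ and $0\le t\le\sqrt H$, then $M\le\mathbb EM+Ct\sqrt H$ with probability at least $1-e^{-t^2}$.*

*(f) (van der Vaart & Wellner, 1996, Theorems 1.5.4 and 1.5.7.) Bounded processes $f_n$ on $I$ converge in distribution in $\ell^\infty(I)$ to a tight limit if their finite marginals converge and there is a totally bounded pseudometric $\rho$ such that, for all $\varepsilon>0$,*

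$$
\lim_{\delta\downarrow0}\limsup_n\mathbb P\Big(\sup_{\rho(u,v)\le\delta}|f_n(u)-f_n(v)|>\varepsilon\Big)=0 .
$$

The next proof splits a Gaussian vector into a part that is small in $\ell^2$ and a part that is bounded in $\ell^4$. This idea comes from the theory of multiplier processes (Mendelson, 2016).

**Lemma 14 (Self-normalised sums).** *Let each of $\xi^1,\xi^2,\xi^3$ be a standard Gaussian vector in $\mathbb R^H$. Let $X,L\in\mathbb R^H$ and $\Lambda>0$ be random, with*

$$
|X_h|\le L_h\sum_{i=1}^3|\xi_h^i|,\qquad\frac1H\sum_hL_h^4\le\Lambda^4 .
$$

*These variables may depend on each other arbitrarily. If the i.i.d. signs $\epsilon_h$ are independent of all of them, then $\|(\sqrt H\Lambda)^{-1}\sum_h\epsilon_hX_h\|_{\psi_2}\le C$.*

*Proof.* We can write $X_h=\sum_i\alpha_h^i\xi_h^i$ with $|\alpha_h^i|\le L_h$. It thus suffices to treat $X_h=\alpha_h\xi_h$ with $\|\alpha\|_4\le H^{1/4}\Lambda$.

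By Markov's inequality, the ball $\{\|\cdot\|_4^4\le6H\}$ has Gaussian measure at least $1/2$. Let $\xi'$ be its point nearest to $\xi$. The distance $|\xi-\xi'|$ is $1$-Lipschitz in $\xi$ and has median zero, so its $\psi_2$ norm is at most $C$. By Cauchy–Schwarz,

$$
\Big|\sum_h\epsilon_h\alpha_h(\xi_h-\xi'_h)\Big|\le\sqrt H\Lambda\,|\xi-\xi'|,\qquad\sum_h(\alpha_h\xi_h')^2\le\sqrt6\,H\Lambda^2 .
$$

Hoeffding's inequality, applied conditionally on everything but the signs, bounds the remaining sum $\sum_h\epsilon_h\alpha_h\xi'_h$. ∎

**Lemma 15 (Coverings by sets of small width).** *Suppose $\nu(S,\varepsilon)\le N$, and put $\delta=\varepsilon/\sqrt{\log2N}$.*

*(a) $S$ has a partition into at most $(2N)^C$ cells of width at most $\varepsilon$ and diameter at most $\delta$.*

*(b) Every $1$-subgaussian process on $S$ satisfies $\big\|\sup_{|s-s'|\le\delta}|Y(s)-Y(s')|\big\|_{L^2}\le C\varepsilon$.*

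*(c) Both $w(S)$ and $\nu(\operatorname{conv}S,C\varepsilon)$ are bounded in terms of $N,\varepsilon,R$ alone.*

*(d) Let $U$ be a random map from $S$ to a Euclidean space, and $g$ an independent standard Gaussian vector. Suppose $\langle g,U(\cdot)\rangle/\Lambda$ is $1$-subgaussian for some random $\Lambda>0$. Then with probability at least $1-\eta$,*

$$
\nu\big(U(S),\,C\varepsilon\|\Lambda\|_{L^2}/\eta\big)\le(2N)^C .
$$

*Proof.* (a) Make the $N$ covering sets disjoint, and split each of them by Lemma 13(a).

(b) Choose a point in each cell, and let $\pi s$ be the point chosen in the cell of $s$. Lemma 13(c) and a union bound over cells give

$$
\big\|\sup_s|Y(s)-Y(\pi s)|\big\|_{L^2}\le C\big(\varepsilon+\delta\sqrt{\log2N}\big)\le C\varepsilon .
$$

If $|s-s'|\le\delta$, then $|\pi s-\pi s'|\le3\delta$. The largest increment over such pairs of chosen points has $L^2$ norm at most $C\delta\sqrt{\log2N}=C\varepsilon$.

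(c) Applying (b) to $\langle g,\cdot\rangle$ shows that $E=\{s-\pi s:s\in S\}$ has width at most $C\varepsilon$. We have $\operatorname{conv}S\subset\operatorname{conv}\pi S+\operatorname{conv}E$. The first summand lies in a ball of radius $R$ in a subspace of dimension $M\le(2N)^C$, so its width is at most $R\sqrt M$. Cover it by $(1+2R\sqrt M/\varepsilon)^M$ balls of radius $\varepsilon/\sqrt M$ in that subspace. Each of these has width at most $\varepsilon$.

(d) By (b) and Cauchy–Schwarz, the largest width of the image of a cell has expectation at most $C\varepsilon\|\Lambda\|_{L^2}$. Apply Markov's inequality. ∎

## B. Skip connections, normalisation and convolutions

*Proof of Proposition 4.* We check that each operation preserves the induction hypotheses of Appendix A.1. In each case, $r(I)$ is the image of a subset of a finite product of earlier sets under a $C$-Lipschitz map fixing the origin. For a skip connection, one factor is $f^\ell(I)/\sqrt{d^\ell}$, which Lemma 7 controls with $\phi=\mathrm{id}$. The radius bounds, the width bounds and tameness therefore persist.

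For normalisation and patch extraction, the new Gram kernel is a Lipschitz function of the old one in the supremum norm.

For a skip connection it remains to bound the cross terms $\langle r'(u),f^\ell(v)\rangle/\sqrt{d^\ell}$. Condition on $r'$ and $F^\ell$. The Gaussian process

$$
(y,s)\mapsto\langle y,\sigma W^\ell s+\sigma_bb^\ell\rangle
$$

is $C$-subgaussian on $r'(I)\times F^\ell(I)$ and has bounded variance. If both sets have width at most $Cw$, Lemma 13(c) bounds its supremum norm by $Cw$ with probability at least $1-Ce^{-w}$. The cross terms are therefore at most $Cw/\sqrt{d^\ell}$, uniformly in $u$ and $v$. ∎
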